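\documentclass[onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Set}{\mathcal{K}}
\newcommand{\obs}{\widetilde{g}}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{A Short Proof of Minimax Optimality for Online Convex Learning under Sub-Gradient Observation Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gokcesu and Kozat that adaptive sub-gradient descent has minimax optimal first and second regret moments when sub-gradients are missing at random. The lower bound comes from the same one-step identity as the upper bound, with no random signs and no Khinchin inequality. A union bound then matches the two, for both moments at once and at a finite horizon. The original statement needs two corrections, which we justify by counterexamples. Its second moment must be that of the positive part of the regret, and its benchmark must in general include the waiting period in progress at the horizon. With these corrections, we prove it for all sequences of observation probabilities and Lipschitz bounds, with an absolute constant. We also recover the original benchmark under a mild condition, which is necessary when the Lipschitz bound is constant.
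\end{abstract}

\section{Introduction}
In online convex optimization, a learner makes a sequence of decisions and is compared with the best single decision in hindsight. Sub-gradient descent is worst-case optimal for this task when feedback arrives in every round \cite{Zinkevich,Abernethy}. When feedback is lost at random, the natural remedy is to divide each sub-gradient that arrives by its probability of arriving. Gokcesu and Kozat \cite[Theorem 2]{GK} state that this remedy, combined with adaptive step sizes, is minimax optimal in the first two moments of the regret, even if the probability and the Lipschitz bound change after every observation.

Here we prove their theorem by a shorter route. The regret of gradient descent without projection is given by an exact identity. A learner uses this identity to bound its regret from above. An adversary can use it too, by running gradient descent privately and keeping the learner from ever doing better than that copy. The two resulting bounds differ only in that one contains the mean waiting times between observations and the other the actual ones. They match because a waiting time is rarely much shorter than its mean.

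\subsection{Prior Art and Comparisons}
The proof in \cite{GK} has three stages. The first is the standard analysis of adaptive descent \cite{Zinkevich,Auer,Duchi}, followed by a martingale estimate. We keep this stage. To admit a comparator that depends on the run, we add a weighting device familiar from proofs of the Burkholder--Davis--Gundy inequalities (see, e.g., \cite{MR}).

The second stage bounds a nested min-max from below. It replaces the maximizations by averages over random signs and applies Khinchin's inequality with its sharp constant \cite{Szarek}, as in \cite{Orabona}. The recent lower bound of Qiao and Wu for batched learning \cite{QW} also uses random signs and Khinchin's inequality. The deterministic adversary of \cite{Abernethy} avoids them, but it works on a ball and needs orthogonal directions. Ours is deterministic and needs only a segment. Its closest antecedent is the work of Gofer and Mansour \cite{GM}, who bound the regret of gradient descent on some prefix of any sequence from below in terms of the quadratic variation. The pathwise Davis inequality of Beiglb\"ock and Siorpaes \cite{BS} uses a related strategy.

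The third stage compares the two bounds. In \cite{GK}, it conditions on the number of observations, estimates a double sum and inserts geometric moments in a limit, separately for each regret moment. However, the waiting times are no longer geometric after this conditioning. We replace the whole stage by one telescoping estimate, which combines the reasoning behind Wald's identity with the diminishing-returns argument used for random subsets in submodular optimization (cf.\ \cite{FMV}).

\subsection{Contributions}
\begin{itemize}
\item We derive the minimax lower bound from the descent identity alone (Lemma \ref{lem:lower}).
\item We match it to the upper bound by one argument for both moments (Lemma \ref{lem:gaps}). This yields the optimality theorem at finite horizons, against adaptive environments and the best decision in hindsight (Theorem \ref{thm:main}). No cited result is used in the proof. The theorem concerns orders of growth, and our numerical constants are larger than those in the argument of \cite{GK}.
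\item We show that the statement in \cite{GK}, read literally, fails in two ways, and that the corresponding corrections are needed (Propositions \ref{prop:negative} and \ref{prop:last}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:problem} fixes the setting, and Section \ref{sec:descent} recalls adaptive descent. Section \ref{sec:missing} proves the upper bound, the lower bound and the theorem. Section \ref{sec:necessity} gives the counterexamples, on which the proof does not depend. Section \ref{sec:conclusion} concludes.

\section{Problem Formulation and Notation}\label{sec:problem}
Let $\Set\subset\mathbb{R}^d$ be compact and convex, with Euclidean diameter $D>0$. As in the proof of \cite[Theorem 2]{GK}, fix arbitrary sequences $p_k\in(0,1]$ and $L_k>0$, $k\ge1$. Let $F_k$ be the class of convex functions on $\Set$ having a sub-gradient of norm at most $L_k$ at every point.

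Let $k(t)$ be one plus the number of observations made before round $t$. In round $t$, with $k=k(t)$, the learner picks $w_t\in\Set$. Knowing $w_t$ and the past, the environment picks $f_t\in F_k$ and $g_t\in\partial f_t(w_t)$ with $\|g_t\|\le L_k$. Then a fresh coin $\xi_t\in\{0,1\}$ with mean $p_k$ is tossed, and the learner observes $(g_t,p_k)$ if $\xi_t=1$. We write $\E_t$ for the expectation given everything before this toss. The regret is
\[
R_T=\sum_{t=1}^T f_t(w_t)-\min_{u\in\Set}\sum_{t=1}^T f_t(u),\qquad R_T^+=\max\{R_T,0\}.
\]

Let $t_1<t_2<\cdots$ be the observation times, and put $t_0=0$. The $k$th \emph{block} is $J_k=\{t_{k-1}+1,\dots,t_k\}$. Its length $\Delta_k$ is geometric with parameter $p_k$, given the history up to $t_{k-1}$. The benchmark of \cite{GK} is the value of the game played on the first $n$ realized blocks,
\begin{equation}\label{eq:game}
R_n^*=\inf_{(x_t)_{t\in J_1}}\ \sup_{(f_t)_{t\in J_1}}\cdots\inf_{(x_t)_{t\in J_n}}\ \sup_{(f_t)_{t\in J_n}}
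\left[\sum_{t=1}^{t_n}f_t(x_t)-\min_{u\in\Set}\sum_{t=1}^{t_n}f_t(u)\right],
\end{equation}
where $x_t\in\Set$ and $f_t\in F_k$ for $t\in J_k$, and $R_0^*=0$.

The horizon $T\ge1$ may be any stopping time with $T\le t_n$ for some fixed $n$. This includes deterministic horizons and the observation times themselves. Let $K$ be the number of observations made by the end of round $T$, and let $N=k(T)$ be the number of blocks begun. Thus $N=K$ if round $T$ is observed, and $N=K+1$ otherwise.

Finally, we define
\[
a_k=\frac{L_k}{p_k},\qquad b_k=L_k\Delta_k,\qquad
A_n=\Big(\sum_{k\le n}a_k^2\Big)^{1/2},\qquad S_n=\Big(\sum_{k\le n}b_k^2\Big)^{1/2}.
\]
Throughout, $\theta\in\{1,2\}$, and $\|Y\|_\theta=(\E\|Y\|^\theta)^{1/\theta}$ for a random scalar or vector $Y$.

\section{Adaptive Projected Gradient Descent}\label{sec:descent}
The algorithm of \cite{GK} starts at any $w_1\in\Set$ and sets
\begin{equation}\label{eq:alg}
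\obs_t=\frac{\xi_tg_t}{p_{k(t)}},\qquad G_t=\Big(\sum_{s\le t}\|\obs_s\|^2\Big)^{1/2},\qquad
\eta_t=\frac{D}{\sqrt2\,G_t},\qquad w_{t+1}=\Proj_\Set(w_t-\eta_t\obs_t),
\end{equation}
with $w_{t+1}=w_t$ when $\obs_t=0$. Both of our regret bounds rest on the identity
\begin{equation}\label{eq:identity}
2\eta\langle z,w-u\rangle=\|w-u\|^2-\|w-\eta z-u\|^2+\eta^2\|z\|^2.
\end{equation}
Its first consequence is standard.

\begin{lemma}\label{lem:descent}
For arbitrary vectors $\obs_t$ and every $u\in\Set$, the update in \eqref{eq:alg} satisfies
\[
\sum_{t=1}^T\langle\obs_t,w_t-u\rangle\le\sqrt2\,DG_T.
\]
\end{lemma}
\begin{proof}
Discard the rounds with $\obs_t=0$. Projection does not increase the distance to $u$, so \eqref{eq:identity} bounds the sum by
\[
\sum_{t=1}^T\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta_t}+\frac{D}{2\sqrt2}\sum_{t=1}^T\frac{\|\obs_t\|^2}{G_t}.
\]
Since $1/\eta_t$ is nondecreasing, the first term is at most $D^2/(2\eta_T)=DG_T/\sqrt2$. The second has the same bound, because $\|\obs_t\|^2/G_t\le2(G_t-G_{t-1})$.
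\end{proof}

\section{Minimax Optimality with Missing Gradients}\label{sec:missing}
We bound the regret from above by $A_N$, bound the benchmark from below by $S_N$, and compare the two.

\subsection{Upper Bound for Both Moments}
We first control the noise that the coins introduce.

\begin{lemma}\label{lem:noise}
Suppose each vector $v_t$ is determined before $\xi_t$ is tossed, and $\|v_t\|\le L_{k(t)}$. Then $X_t=\sum_{s\le t}(\xi_s/p_{k(s)}-1)v_s$ satisfies $\|X_T\|_\theta\le\sqrt2\,\|A_N\|_\theta$.
\end{lemma}
\begin{proof}
With $k=k(t)$, the increment of $X_t$ has conditional mean zero and conditional second moment at most $L_k^2/p_k=\E_t[\xi_ta_k^2]$. The weight $\lambda_t=A_{k(t)}^{\theta-2}$ is nonincreasing and known before the toss. Hence, with $\lambda_0=\lambda_1$,
\[
\E_t\big[\lambda_t\|X_t\|^2\big]\le\lambda_{t-1}\|X_{t-1}\|^2+\E_t\big[\xi_t\lambda_ta_k^2\big].
\]
Sum up to $\min\{T,m\}$ and let $m\to\infty$. As each block contains one observation, Fatou's lemma gives
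\[
\E\big[A_N^{\theta-2}\|X_T\|^2\big]\le\E\sum_{k\le N}A_k^{\theta-2}a_k^2\le2\,\E A_N^\theta,
\]
where for $\theta=1$ we used $a_k^2/A_k\le2(A_k-A_{k-1})$. This is the claim for $\theta=2$. For $\theta=1$, the claim follows from $(\E\|X_T\|)^2\le\E A_N\cdot\E[\|X_T\|^2/A_N]$.
\end{proof}

\begin{corollary}\label{cor:upper}
Algorithm \eqref{eq:alg} satisfies $G_T\le A_N$ and $\|R_T^+\|_\theta\le3\sqrt2\,D\|A_N\|_\theta$.
\end{corollary}
\begin{proof}
The first claim holds because $\|\obs_{t_k}\|\le a_k$. Put $\gamma_t=\obs_t-g_t$, and split $w_t-u$ into $w_t-w_1$ and $w_1-u$ in the terms containing $\gamma_t$. Convexity and Lemma \ref{lem:descent} give
\[
R_T^+\le\sqrt2\,DG_T+\Big|\sum_{t=1}^T\langle\gamma_t,w_t-w_1\rangle\Big|+D\Big\|\sum_{t=1}^T\gamma_t\Big\|.
\]
Apply Lemma \ref{lem:noise} with $v_t=\langle g_t,w_t-w_1\rangle/D$ and with $v_t=g_t$.
\end{proof}

\subsection{Minimax Lower Bound from the Descent Identity}
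We now let the adversary run gradient descent.

\begin{lemma}\label{lem:lower}
For all block lengths and all $n\ge1$, we have $R_n^*\ge DS_n/4$.
\end{lemma}
\begin{proof}
Put $r=D/2$ and $\eta=r/S_n$. Let $\phi$ be the coordinate along a diameter of $\Set$, measured from its midpoint. It is affine, has a unit gradient, and takes every value in $[-r,r]$ on $\Set$.

The adversary keeps a number $y_k$, starting from $y_1=0$. Once the decisions of block $k$ are made, let $\bar x_k$ be the average of $\phi(x_t)$ over $J_k$. The adversary picks $z_k\in\{-b_k,b_k\}$ with $z_k\bar x_k\ge z_ky_k$, plays $f_t=(z_k/\Delta_k)\phi\in F_k$ throughout the block, and sets $y_{k+1}=y_k-\eta z_k$. Let $j$ be the first $k\le n$ with $|y_{k+1}|>r$, or $j=n$ if there is none. After block $j$, the adversary plays zero functions.

Let $u$ be the point of $[-r,r]$ nearest to $y_{j+1}$. By the choice of $z_k$ and by \eqref{eq:identity}, the regret is at least
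\[
\sum_{k\le j}z_k(\bar x_k-u)\ \ge\ \sum_{k\le j}z_k(y_k-u)
=\frac1{2\eta}\Big[u^2-(y_{j+1}-u)^2+\eta^2\sum_{k\le j}b_k^2\Big].
\]
If $|y_{j+1}|\le r$, then $u=y_{j+1}$ and $j=n$, so the bracket is at least $\eta^2S_n^2=r^2$. Otherwise $u^2=r^2$, and $|y_{j+1}-u|\le\eta b_j$ because $|y_j|\le r$, so the bracket is again at least $r^2$. The regret is therefore at least $r^2/(2\eta)=DS_n/4$.
\end{proof}

\subsection{Optimality of the Moment Guarantees}
It remains to compare mean and actual block lengths. The main case of the next lemma is $M=N$ and $\rho=1$.

\begin{lemma}\label{lem:gaps}
Let $M$ be a random index with $0\le M\le N$ and $\E A_N^\theta\le\rho\,\E A_M^\theta$, where $\rho\ge1$. Then
\[
\|A_N\|_\theta\le4\rho^2\|S_M\|_\theta.
\]
\end{lemma}
\begin{proof}
Put $\delta=1/(2\rho)$ and $\alpha_k=A_k^\theta-A_{k-1}^\theta$. Call block $k$ \emph{short} if $\Delta_k\le\delta/p_k$, and \emph{long} otherwise. The event $\{k\le N\}=\{t_{k-1}<T\}$ is decided before block $k$ begins. Given this event, the block is short with probability at most $p_k\lfloor\delta/p_k\rfloor\le\delta$, by the union bound.

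Since $x^{\theta/2}$ is concave, adding $a_k^2$ to any $x\in[0,A_{k-1}^2]$ raises it by at least $\alpha_k$. Adding the long blocks one at a time, and using $a_k\le b_k/\delta$ for each, we get
\[
\sum_{k\le M,\ \mathrm{long}}\alpha_k\le\Big(\sum_{k\le M,\ \mathrm{long}}a_k^2\Big)^{\theta/2}\le\delta^{-\theta}S_M^\theta.
\]
Consequently,
\[
2\delta\,\E A_N^\theta\le\E A_M^\theta\le\delta^{-\theta}\E S_M^\theta+\E\sum_{k\le N,\ \mathrm{short}}\alpha_k
\le\delta^{-\theta}\E S_M^\theta+\delta\,\E A_N^\theta.
\]
As $N$ is bounded, we may subtract the last term. This leaves $\E A_N^\theta\le(2\rho)^{\theta+1}\E S_M^\theta\le(4\rho^2)^\theta\,\E S_M^\theta$.
\end{proof}

We can now prove the theorem. The guarantees matched in \cite[Theorem 2]{GK} are $\sqrt2\,D\,\E G_T$ for $\theta=1$ and $6D^2\,\E G_T^2$ for $\theta=2$. To cover these as well as the regret itself, put
\[
U_\theta=\max\big\{\|R_T^+\|_\theta,\ \sqrt6\,D\|G_T\|_\theta\big\}.
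\]

\begin{theorem}\label{thm:main}
Run \eqref{eq:alg} against any environment, and let $\theta\in\{1,2\}$.
\begin{itemize}
\item[(i)] For all sequences $(p_k)$ and $(L_k)$ and every horizon $T$,
\[
U_\theta\le68\,\|R_N^*\|_\theta.
\]
In particular, $U_\theta\le68\,\|R_K^*\|_\theta$ if the run is stopped at an observation.
\item[(ii)] Suppose that
\begin{equation}\label{eq:condition}
c=\liminf_{k\to\infty}\ \max\{p_k,\ A_{k-1}/A_k\}>0.
\end{equation}
Then, for deterministic $T\to\infty$, we have $U_\theta\le(68c^{-2\theta}+o(1))\|R_K^*\|_\theta$, uniformly over environments. In particular,
\[
\E\big[(R_T^+)^\theta\big]=O\big(\E[(R_K^*)^\theta]\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $M$ and $\rho$ as in Lemma \ref{lem:gaps}, Corollary \ref{cor:upper} and Lemmas \ref{lem:gaps} and \ref{lem:lower} give
\[
U_\theta\le3\sqrt2\,D\|A_N\|_\theta\le12\sqrt2\,\rho^2D\|S_M\|_\theta\le48\sqrt2\,\rho^2\|R_M^*\|_\theta.
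\]
For (i), take $M=N$ and $\rho=1$.

For (ii), take $M=K$. Given $N=k$, the coin $\xi_T$ makes $K=k$ with probability $p_k$, and $K=k-1$ otherwise. Therefore
\[
\E[A_K^\theta\mid N=k]\ge\max\{p_k,\ A_{k-1}/A_k\}^\theta A_k^\theta.
\]
Since $N\to\infty$ in probability and $A_N\ge A_1>0$, any fixed finite set of values of $N$ contributes a vanishing fraction of $\E A_N^\theta$. So we may take $\rho=c^{-\theta}+o(1)$.
\end{proof}

\begin{remark}
Condition \eqref{eq:condition} holds if $\inf_kp_k>0$, whatever the $L_k$. It also holds if $a_{k+1}/a_k$ is bounded, which allows exponentially decaying probabilities. When $p_k$ and $L_k$ are constant, $c=1$, so the asymptotic factor does not depend on the observation probability.
\end{remark}

\begin{remark}
If the number of observations is fixed, i.e., $T=t_n$, even Lemma \ref{lem:gaps} is unnecessary. Since $\E b_k=a_k$, Jensen's inequality gives $\E S_n\ge A_n$. Both moments then follow from the single chain $\|R_T^+\|_2\le3\sqrt2\,DA_n\le12\sqrt2\,\E R_n^*$.
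\end{remark}

\section{Necessity of the Two Corrections}\label{sec:necessity}
The literal claim of \cite[Theorem 2]{GK} is $\E[R_T^\theta]=O(\E[(R_K^*)^\theta])$, with neither a positive part nor a condition on the sequences. We show that neither can be omitted. We use the bound
\begin{equation}\label{eq:value}
R_n^*\le\sqrt2\,DS_n.
\end{equation}
To obtain it, let the learner in \eqref{eq:game} hold one decision per block, and apply Lemma \ref{lem:descent} to the block sums of the sub-gradients, whose norms are at most $b_k$.

\subsection{Negative Regret}
For $\theta=1$, the positive part only strengthens the theorem. For $\theta=2$, it is needed because the algorithm can beat every fixed decision by a linear margin. This phenomenon is known for related algorithms \cite{GMM}.

\begin{proposition}\label{prop:negative}
For $\Set=[-1,1]$ and $p_k=L_k=1$, there is a sequence of losses for which $R_T^2/(R_K^*)^2$ is unbounded.
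\end{proposition}
\begin{proof}
Let $f_t(w)=(-1)^iw$ for $2^i\le t<2^{i+1}$. During this phase $\eta_t=\sqrt{2/t}\ge2^{-i/2}$, so $w_t$ is at the minimizing endpoint in all but $O(2^{i/2})$ of its rounds. At $T=2^m-1$, the algorithm has total loss $-T+O(\sqrt T)$, and the best fixed decision has total loss $-T/3+O(1)$. Thus $R_T^2\sim4T^2/9$, whereas $(R_K^*)^2\le8T$ by \eqref{eq:value}.
\end{proof}

\subsection{The Unfinished Block}
The benchmark $R_K^*$ ignores the rounds after the last observation. For a constant Lipschitz bound, \eqref{eq:condition} is exactly the condition under which this is harmless.

\begin{proposition}\label{prop:last}
Let $\Set=[-1,1]$ and $L_k=1$, and let $(p_k)$ be any sequence violating \eqref{eq:condition}, e.g., $p_k=1/k!$. There is an environment in which $R_T\ge0$ and $\E R_T/\|R_K^*\|_2$ is unbounded over deterministic $T$. Hence the conclusion of Theorem \ref{thm:main}(ii) fails for both moments.
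\end{proposition}
\begin{proof}
Let $f_t(w)=\sigma_tw$, with $\sigma_t=1$ if $w_t\ge0$ and $\sigma_t=-1$ otherwise. Then
\[
R_t=\sum_{s\le t}|w_s|+\Big|\sum_{s\le t}\sigma_s\Big|\ge0.
\]
Since $c=0$, we have $p_{k+1}A_k\to0$ along a subsequence of $k$, and all limits below are taken along it. Put $m=\sqrt{A_k/p_{k+1}}$ and $T=\lceil\E t_k+m\rceil$, so that $1\le A_k=o(m)$ and $mp_{k+1}\to0$. As $\operatorname{Var}(t_k)\le A_k^2$, we have $(T-t_k)/m\to1$ in mean square. It follows that
\[
\Pr(K\ne k)\le\Pr(t_k>T)+p_{k+1}\E(T-t_k)^+\to0.
\]

On $\{K=k\}$, the sign $\sigma_t$ is constant for $t_k<t\le T$, so $R_T\ge T-t_k-R_{t_k}$. Corollary \ref{cor:upper} gives $\E R_{t_k}=O(A_k)$, and hence $\E R_T\ge(1-o(1))m$. On the other hand,
\[
S_K\le S_k+(T-t_k)\mathbf{1}\{K>k\},\qquad\E S_k^2\le2A_k^2.
\]
Therefore $\|S_K\|_2=o(m)$, and \eqref{eq:value} gives $\|R_K^*\|_2=o(m)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
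We have proved the minimax optimality of adaptive sub-gradient descent under observation failures from a quadratic identity, a variance computation and a union bound. The argument treats both moments of the positive part of the regret together, and it holds at finite horizons for arbitrary observation probabilities and Lipschitz bounds. The unfinished block can be left out of the benchmark under \eqref{eq:condition}, and this condition cannot be weakened when the Lipschitz bound is constant.

\end{document}
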